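# What non-degeneracy forces in non-convex scenario optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A scenario program is non-degenerate if its support constraints alone give its solution. The wait-and-judge theory assumes that this happens with probability one at every sample size. It treats separately convex programs in $d$ variables, which have at most $d$ support constraints, and non-convex programs, which can have any number. We ask whether a program that satisfies the assumption can actually have more than $d$. If the constraints are semialgebraic or real-analytic, we prove that this has probability zero, whatever the cost, the domain and the distribution. The classical a-priori bound of the convex theory therefore holds for these programs, and their non-degeneracy needs to be assumed at only one sample size, at least $d+2$. Smoothness is not enough: among strongly log-convex Denjoy–Carleman classes, the limit $d$ holds exactly for the quasianalytic ones. We also characterize non-degeneracy. Under non-accumulation, compactness and separation conditions, it is equivalent to the absence of spurious local solutions. For min–max programs on a compact set, with continuous losses perturbed by a Gaussian affine term, it is equivalent to convexity.

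**Keywords** Scenario approach · Support constraints · Non-convex optimization · Non-degeneracy · O-minimal structures

**Mathematics Subject Classification** 90C15 · 90C26 · 03C64

## 1 Introduction

Let $X$ be a separable metric space, which is $\mathbb R^d$ in most of this paper. Consider a real-valued cost $f$ on a domain $\mathcal X\subseteq X$, and constraint sets $\mathcal X_\delta\subseteq X$ indexed by the outcome $\delta$ of a probability space $(\Delta,\mathcal F,\mathbb P)$. No convexity is assumed. Independent scenarios $\delta^{(1)},\dots,\delta^{(N)}$ with distribution $\mathbb P$ define the program

$$
\min_{x\in\mathcal X} f(x)\qquad\text{subject to: } x\in\bigcap_{i=1,\dots,N}\mathcal X_{\delta^{(i)}}. \tag{1}
$$

To break ties, we fix a total order $\preceq$ on $\mathcal X$ such that $x\preceq y$ implies $f(x)\le f(y)$. Minimizing $f$ and then a sequence of tie-break functions is a rule of this type. The *best point* of a set is its least element in $\mathcal X$, and the solution $x_N^*$ is the best point of the feasible set.[^1]

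For instance, suppose that each scenario is a bounded open time interval during which a resource was unavailable, and that $x\ge0$ is the earliest instant outside all the observed intervals. This program has one variable. Nevertheless, if the intervals form an overlapping chain, all $N$ of them can be needed to determine the solution.

[^1]: As in [8], solutions and the events that appear in statements and proofs are assumed to be measurable.

### 1.1 Support constraints and non-degeneracy

**Definition 1** (*Violation*) The violation of $x\in\mathcal X$ is $V(x)=\mathbb P\{\delta: x\notin\mathcal X_\delta\}$.

**Definition 2** (*Support and active constraints*) A constraint of (1) is *of support* if the solution changes when that constraint is removed. A constraint $\mathcal X_\delta$ is *active* at $x$ if $x$ belongs to $\mathcal X_\delta$ but not to its interior. We write $s_N^*$ for the number of support constraints and $a_N^*$ for the number of constraints active at $x_N^*$.

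**Definition 3** (*Degeneracy*) Program (1) is *degenerate* if keeping only its support constraints changes the solution.

A convex program in $\mathbb R^d$ has at most $d$ support constraints. Calafiore and Campi [5] derived this from Helly's theorem, and it underlies the bound of Campi and Garatti [7],

$$
\mathbb P^N\{V(x_N^*)>\epsilon\}\le\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}. \tag{2}
$$

The wait-and-judge theory [8] replaces $\epsilon$ with a function of the observed $s_N^*$, under the assumption that degeneracy has probability zero at every sample size. The first part of [8] uses convexity only to limit the number of support constraints. The following result is therefore known.

**Proposition 1** ([8, Corollary 1 and Sect. 8], [3, Corollary 4.6]) *Let $q\ge1$. Suppose that, at every sample size, (1) has a solution and, with probability one, is non-degenerate and has at most $q$ support constraints. Then (2) holds with $q$ in place of $d$ for every $N\ge q$.*

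As the example with intervals shows, a non-convex program may have more than $d$ support constraints, and they need not be active. For this reason, non-convex programs are placed in the second part of [8], where $s_N^*$ ranges up to $N$.

Later work has followed two directions. The first avoids the non-degeneracy assumption by counting the elements of a sub-sample that reproduces the solution [9,15]. Calafiore [4] has recently found the exact worst case for upper bounds of this kind. The two-sided bounds of [14] and the exact laws of [3] still rest on non-degeneracy.

The second direction seeks a-priori guarantees for special non-convex structures. Mixed-integer convex programs with $q$ continuous and $n$ integer variables have at most $(q+1)2^n-1$ support constraints [6]. Additively uncertain constraints are studied in [13]. For polynomial constraints, Vapnik–Chervonenkis theory gives sample sizes that depend on the degrees and carry a factor $\log(1/\epsilon)$ [2].

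### 1.2 The question of this paper

In this literature, non-degeneracy and a limit on $s_N^*$ are separate hypotheses. We ask whether the first implies the second:

*Can a program in $d$ variables that is non-degenerate with probability one, at every sample size, have more than $d$ support constraints with positive probability?*

The answer is no for a wide class of constraints, which includes the semialgebraic and the real-analytic ones (Theorem 2). The cost, the domain and the distribution are arbitrary, the degrees play no role, and integer variables do not count. No Helly theorem is available for this class, and the result holds only with probability one. The answer becomes yes if the constraints are merely $C^\infty$, and Theorem 4 locates the threshold.

The proof rests on one observation. Suppose that the other scenarios confine the solution to a countable set. Then the remaining scenario can be replaced, with positive probability, by a fresh one that gives the same solution. If that scenario is of support, a sample containing both it and its replacement is degenerate.

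The same observation bears on a task left open in [8, Sect. 8], that of identifying the non-convex problems that are non-degenerate. Degeneracy has been regarded as common outside convexity [8,15]. Theorems 5 and 6 give necessary and sufficient conditions.

Two results from other fields are close in spirit. Matoušek [20] proved that semialgebraic sets of bounded complexity in $\mathbb R^d$ have the same *fractional* Helly number as convex sets. Johnson and Laskowski [19] proved that o-minimal families with $d$ parameters admit compression to $d$ sample points plus side information. The descent on dimension in Sect. 5.3 is related to their argument. Neither result limits the number of support constraints.

### 1.3 Structure of the paper

Section 2 illustrates the mechanism on an example. The main results are stated in Sect. 3, their consequences and limits are discussed in Sect. 4, and the proofs are in Sect. 5. Section 6 characterizes the non-degenerate problems, with proofs in Sect. 7. Section 8 contains final comments.

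## 2 A preview example

Points $p^{(i)}\in\mathbb R^2$ are drawn from a density that is positive on some open set. The thinnest strip that contains them is given by

$$
\min_{\|u\|=1,\ b\in\mathbb R,\ w\ge0} w\qquad\text{subject to: } |u^Tp^{(i)}-b|\le w,\quad i=1,\dots,N, \tag{3}
$$

where ties are broken by minimizing $|b|$ and then lexicographically. The domain has dimension three. One side of the thinnest strip contains an edge of the convex hull [18], so for $N\ge3$ exactly three constraints are active with probability one. These three are of support, by (8) below.

Suppose that four points fall near the vertices of a square of side $\sigma$, and all the others near its center. The width of the strip is then close to $\sigma$. After removing any one of the four points, it is close to $\sigma/\sqrt2$. Hence $s_N^*\ge4$ with positive probability for every $N\ge4$.

We make three remarks.

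(i) For $N=4$ this sample is non-degenerate, because all its constraints are of support. Even so, Theorems 2 and 3 imply that (3) is degenerate with positive probability for every $N\ge5$. To see the mechanism, note that one of the four points lies strictly inside the strip and serves only to exclude other orientations. A fifth point close to it does the same job, and then neither of the two is of support.

(ii) The conclusion in (i) does not need a density. It holds for every distribution whose support contains the vertices of a square.

(iii) Constraint $i$ is of support exactly when it is violated by the solution obtained from the others. For any problem, this gives the standard identity (see [16])

$$
\mathbb E[V(x_N^*)]=\frac{\mathbb E[s^*_{N+1}]}{N+1}. \tag{4}
$$

For (3), the mean violation thus exceeds $3/(N+1)$. This number is the integral over $\epsilon$ of the right-hand side of (2) with $d=3$, so (2) fails for every $N\ge3$. Corollary 2 shows that, for problems of this kind, degeneracy and the failure of (2) always go together.

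## 3 Main results

We consider (1) at every sample size $m=0,1,\dots$. The first two assumptions are those of [8].

**Assumption 1** (*Existence*) For every $m$ and every sample of size $m$, the feasible set has a best point.

**Assumption 2** (*Non-degeneracy*) For every $m$, the program with $m$ constraints is degenerate with probability zero.

The first theorem needs nothing else and applies in any separable metric space.

**Theorem 1** *Under Assumptions 1 and 2, for every $N$, with probability one all the support constraints are active at $x_N^*$.*

*Proof* See Sect. 5.2. □

Theorem 1 does not by itself limit $s_N^*$, since all $N$ constraints may be active. A limit requires some structure.

Fix an o-minimal expansion of the real field, and call its definable sets *tame*. We use only the following properties [11]. Semialgebraic sets are tame. Finite unions, intersections, differences and closures of tame sets are tame. A nonempty tame set has a nonnegative integer dimension, which is monotone under inclusion and satisfies [11, Ch. 4, (1.8)]

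$$
\dim(\operatorname{cl}A\setminus A)<\dim A. \tag{5}
$$

The structure can be chosen so that the restrictions of real-analytic functions to cubes are all definable [12].

**Assumption 3** (*Structure, with dimension $q$*) $X=\mathbb R^d$, and one of the following holds.

(a) $\mathcal X$ is contained in a countable union of closed semialgebraic sets of dimension at most $q$. Each $\mathcal X_\delta$ is a countable union of closed tame sets.

(b) $\mathcal X$ is as in (a), $\delta=(\theta,\zeta)$, and $\mathcal X_\delta=\{x: g(x,\theta)\le\zeta\}$. Here $g(\cdot,\theta):\mathbb R^d\to\mathbb R^h$ is locally Lipschitz, and $\zeta$ has a density conditionally on $\theta$.

(c) $\mathcal X$ is a countable union of convex sets of dimension at most $q$. Each $\mathcal X_\delta$ is a countable union of convex sets, $f$ is convex on $\mathbb R^d$, and ties are broken lexicographically.

In (a) and (b), any domain is allowed with $q=d$, and the cost is arbitrary. Case (a) covers all constraints given by finitely many non-strict polynomial or real-analytic inequalities in $x$. It places no restriction on $\mathbb P$, and the number and the degrees of the inequalities may be unbounded in $\delta$. Case (c) covers convex and disjunctive programs.

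**Theorem 2** *Under Assumptions 1, 2 and 3, for every $N$,*

$$
s_N^*\le q\qquad\text{with probability one.}
$$

*In cases (a) and (b), moreover, every closed semialgebraic set $M$ satisfies*

$$
\mathbb P^N\{x_N^*\in M\ \text{ and }\ s_N^*>\dim M\}=0.
$$

*Proof* See Sect. 5.3. □

**Corollary 1** *Under Assumptions 1, 2 and 3, for $N\ge q\ge1$ and $\epsilon\in(0,1)$,*

$$
\mathbb P^N\{V(x_N^*)>\epsilon\}\le\sum_{i=0}^{q-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.
$$

*Proof* Combine Theorem 2 and Proposition 1. □

The bound cannot be improved, since fully-supported convex problems attain it [7].

## 4 Consequences and limits of Theorem 2

For a non-degenerate mixed-integer problem that satisfies Assumption 3, $q$ can be taken to be the number of continuous variables, in place of the exponential count of [6]. In cases (a) and (b), the second statement of Theorem 2 adapts to the solution found. Letting $M$ range over the coordinate subspaces shows that $s_N^*$ is almost surely at most the number of nonzero components of $x_N^*$. Similarly, a solution that is an $n_1\times n_2$ matrix of rank $r$ has at most $r(n_1+n_2-r)$ support constraints.

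Assumption 2 involves infinitely many sample sizes, although only one program is solved. Under Assumption 3, one sample size is enough.

**Theorem 3** *Let Assumptions 1 and 3 hold. If (1) is non-degenerate with probability one for a single $N\ge q+2$, then Assumption 2 holds.*

*Proof* See Sect. 5.4. □

The Appendix shows that $q+2$ cannot be lowered.

We next determine how much regularity Theorem 2 needs when the distribution is unrestricted. Let $1=W_0\le W_1\le\cdots$ be *strongly log-convex*, that is, let $W_k/k!$ be log-convex. The Denjoy–Carleman class $C\{W\}$ consists of the $C^\infty$ functions $g$ on $\mathbb R^d$ such that, on each compact set, $|\partial^\alpha g|\le A^{|\alpha|+1}W_{|\alpha|}$ for some $A$ and all $\alpha$. The class is quasianalytic when $\sum_kW_k/W_{k+1}=\infty$. The choice $W_k=k!$ gives the real-analytic functions. The Gevrey classes, with $W_k=(k!)^\gamma$ and $\gamma>1$, are not quasianalytic.

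**Theorem 4** *Let $W$ be as above, and consider constraints $\mathcal X_\delta=\{x\in\mathbb R^d: g(x,\delta)\le0\}$ with $g(\cdot,\delta)\in C\{W\}$.*

*(i) If $\sum_kW_k/W_{k+1}=\infty$, then Assumptions 1 and 2 imply $s_N^*\le d$ with probability one.*

*(ii) If $\sum_kW_k/W_{k+1}<\infty$, there is a problem with $d=2$, a linear cost and a rectangular domain that satisfies Assumptions 1 and 2 and has $s_N^*=N$ and $V(x_N^*)=1$ with probability one, for every $N$.*

*Proof* See Sect. 5.5. □

## 5 Proofs of the results in Sects. 3 and 4

### 5.1 Replaceable constraints

Write $[m]=\{1,\dots,m\}$. For $J\subseteq[m]$, let $x_J$ be the solution of the program whose constraints have indices in $J$. If $I\subseteq J$, then $x_I\preceq x_J$, with equality exactly when $x_I$ satisfies all the constraints in $J$. Consequently,

$$
I\subseteq J\subseteq K\ \text{ and }\ x_I=x_K\quad\Longrightarrow\quad x_J=x_K. \tag{6}
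$$

Call $J$ *irreducible* if $x_{J\setminus\{i\}}\ne x_J$ for all $i\in J$. A minimal set $J$ with $x_J=x_{[m]}$ is irreducible. By (6), it contains all the support constraints of $[m]$.

A *replacement* for $i\in J$ is a value $\delta$ such that substituting $\delta$ for $\delta^{(i)}$ leaves $x_J$ unchanged. We say that $i$ is *replaceable in $J$* if its replacements form a set of positive probability.

**Lemma 1** *Let $i\in J\subseteq[m]$, and let $E\subseteq\Delta^m$ be an event. Suppose that, whenever the scenarios other than $\delta^{(i)}$ are fixed, $x_J$ takes at most countably many values on $E$. Then, almost surely on $E$, $i$ is replaceable in $J$.*

*Proof* Fix the other scenarios, and let $G_z$ be the set of values of $\delta^{(i)}$ for which $x_J=z$. If $x_J=z$, the set of replacements is $G_z$. Hence the values of $\delta^{(i)}$ for which $E$ occurs and $i$ is not replaceable lie in a countable union of null sets $G_z$. Fubini's theorem concludes the proof. □

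**Lemma 2** *(a) Suppose that, with positive probability, the program with $k$ constraints has a replaceable support constraint. Then, for every $m>k$, the program with $m$ constraints is degenerate with positive probability.*

*(b) If Assumption 2 fails, there is a $k$ such that, with positive probability, $[k]$ is irreducible and has a replaceable constraint.*

*Proof* (a) By symmetry, with positive probability constraint $k$ is of support and replaceable in $[k]$. Condition on such a sample, and let $x=x_{[k]}$. With positive conditional probability, all of $\delta^{(k+1)},\dots,\delta^{(m)}$ are replacements for $k$. In this case $x_{[k-1]\cup\{j\}}=x$ for every $j\in\{k,\dots,m\}$. Thus $x$ satisfies all $m$ constraints, and $x_{[m]}=x$.

There are at least two such indices $j$, so by (6) none of them is of support in $[m]$. The support constraints therefore lie in $[k-1]$. If they gave the solution $x$, then (6) would give $x_{[k-1]}=x$. This is false because $k$ is of support in $[k]$.

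(b) In a degenerate sample of size $m$, take a minimal $J$ with $x_J=x_{[m]}$. It strictly contains the set of support constraints, so some $i\in J$ has $x_{[m]\setminus\{i\}}=x_J$. Hence, for some fixed $m$, $J$ and $i\in J$, the event

$$
E=\{J\text{ is irreducible and }x_J=x_{[m]\setminus\{i\}}\}
$$

has positive probability. When the scenarios other than $\delta^{(i)}$ are fixed, $x_J$ takes at most one value on $E$. Apply Lemma 1 and take $k=|J|$. □

### 5.2 Proof of Theorem 1

Fix a countable base $\mathcal Q$ of open sets of $X$. Let $E$ be the event that constraint $i$ is not active at $x_N^*$. On $E$, some $Q\in\mathcal Q$ satisfies $x_N^*\in Q\subseteq\mathcal X_{\delta^{(i)}}$. Then $x_N^*$ is the best point of

$$
Q\cap\bigcap_{j\ne i}\mathcal X_{\delta^{(j)}}.
$$

There are countably many sets of this form, and they do not depend on $\delta^{(i)}$. By Lemma 1, constraint $i$ is almost surely replaceable on $E$. By Lemma 2(a) and Assumption 2, a replaceable constraint is almost surely not of support. □

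### 5.3 Proof of Theorem 2

Under Assumption 2, Lemma 2(a) shows that almost surely no support constraint is replaceable. Theorem 2 thus follows from the next lemma, which does not require non-degeneracy.

**Lemma 3** *Under Assumptions 1 and 3, with probability one at most $q$ constraints are not replaceable in $[m]$. In cases (a) and (b), for any closed semialgebraic $M$, their number is almost surely at most $\dim M$ on the event $\{x_m^*\in M\}$.*

*Proof* In cases (a) and (b), it suffices to prove the second statement and apply it to the countably many sets that cover $\mathcal X$. Let $r=\dim M$ in these cases, and $r=q$ in case (c). Write $x=x_m^*$.

For almost every sample under consideration, we construct a set $I\subseteq[m]$ with $|I|\le r$ such that

$$
x\text{ lies in a countable set determined by }I\text{ and }(\delta^{(j)})_{j\in I}. \tag{7}
$$

On the event $\{i\notin I\}$, the solution then lies in a countable set that does not depend on $\delta^{(i)}$. By Lemma 1, every constraint outside $I$ is almost surely replaceable, as required.

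*Case (a).* For each $i$, let $Y_i$ be the first closed tame piece of $\mathcal X_{\delta^{(i)}}$ that contains $x$. We build closed tame sets $Z_0\supseteq Z_1\supseteq\cdots$ that contain $x$, starting from $Z_0=M$. If $x\in\operatorname{cl}(Z_j\setminus Y_i)$ for some $i$, select the smallest such $i$ and set

$$
Z_{j+1}=\operatorname{cl}(Z_j\setminus Y_i)\cap Y_i .
$$

Otherwise stop. Since $Z_j$ is closed, $Z_{j+1}=\operatorname{cl}A\setminus A$ for the nonempty tame set $A=Z_j\setminus Y_i$. By (5), $\dim Z_{j+1}<\dim Z_j$. All these sets contain $x$, so the construction stops at some $Z_k$ with $k\le r$. Let $I$ be the set of selected indices.[^2]

At termination, $x\notin\operatorname{cl}(Z_k\setminus Y_i)$ for every $i$. Hence there is a $Q\in\mathcal Q$ containing $x$ such that $Z_k\cap Q\subseteq Y_i$ for all $i$. Every point of $\mathcal X\cap Z_k\cap Q$ is feasible, so $x$ is the best point of $Z_k\cap Q$. This set is determined by the scenarios in $I$, the order in which they were selected, the labels of their pieces, and $Q$. This gives (7).

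[^2]: If the pieces are random closed sets, then so are the sets $Z_j$, and $I$ is measurable.

*Case (b).* Let $I$ be the set of active constraints. Choose $Q\in\mathcal Q$ that contains $x$ and lies inside all the other constraint sets. Then $x$ is the best point of $Q\cap\bigcap_{i\in I}\mathcal X_{\delta^{(i)}}$, which gives (7).

It remains to show that $|I|\le r$ almost surely. By continuity, an active constraint holds with equality in at least one component. Fix $r+1$ scenarios and one component of each, and condition on the variables $\theta^{(i)}$. The chosen components of the $\zeta^{(i)}$ form a vector with a density in $\mathbb R^{r+1}$. The equalities hold at a common point of $M$ only if this vector lies in the image of $M$ under a fixed locally Lipschitz map. That image is Lebesgue-null, because $M$ is a finite union of smooth manifolds of dimension at most $r$.

*Case (c).* Let $K$ and $Y_i$ be the first convex pieces of $\mathcal X$ and of $\mathcal X_{\delta^{(i)}}$ that contain $x$. The set $D=\{y\in K: y\prec x\}$ is convex. Indeed, a point strictly between two points of $D$ has cost at most $f(x)$. If its cost equals $f(x)$, then both endpoints have cost $f(x)$ and precede $x$ lexicographically, and so does the point between them.

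The convex sets $D,K\cap Y_1,\dots,K\cap Y_m$ have empty intersection. By Helly's theorem in the affine hull of $K$, some subfamily of at most $q+1$ sets has empty intersection. This subfamily includes $D$, since all the other sets contain $x$. Hence $x$ is the best point of $K\cap\bigcap_{i\in I}Y_i$ for some $I$ with $|I|\le q$, which gives (7). □

### 5.4 Proof of Theorem 3

We first show that a nonempty irreducible set $J$ has an irreducible subset with one element fewer. Choose $j\in J$ for which $x_{J\setminus\{j\}}$ is greatest in the order $\preceq$. For $i\in J\setminus\{j\}$,

$$
x_{J\setminus\{i,j\}}\preceq x_{J\setminus\{i\}}\preceq x_{J\setminus\{j\}}.
$$

If the outer terms were equal, $x_{J\setminus\{i\}}$ would equal $x_{J\setminus\{j\}}$ and would therefore satisfy constraint $i$. This would give $x_{J\setminus\{i\}}=x_J$, contrary to the irreducibility of $J$. Hence $J\setminus\{j\}$ is irreducible.

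Now suppose that Assumption 2 fails, and take $k$ from Lemma 2(b). If $k>q+1$, the preceding paragraph and exchangeability show that $[q+1]$ is irreducible with positive probability. By Lemma 3, one of its constraints is almost surely replaceable. We may therefore assume $k\le q+1$. By Lemma 2(a), degeneracy has positive probability at every sample size $N\ge q+2$. □

### 5.5 Proof of Theorem 4

(i) Rolin, Speissegger and Wilkie [21] proved that, if $W$ is strongly log-convex and $\sum_kW_k/W_{k+1}=\infty$, the restrictions to cubes of the functions in $C\{W\}$ are all definable in one o-minimal structure. Each $\mathcal X_\delta$ is the union of its intersections with the cubes $[-n,n]^d$. Thus Assumption 3(a) holds with $q=d$, and Theorem 2 applies.

(ii) We store an infinite binary sequence in one real variable.

*Construction.* Let $A_0=[0,1]$. Divide each interval of $A_{j-1}$ into five equal closed parts. Let $A_j^0$ be the union of the second parts, $A_j^1$ the union of the fourth parts, and $A_j=A_j^0\cup A_j^1$. For each binary sequence $\beta$, the set $\bigcap_{j\ge1}A_j^{\beta_j}$ consists of one point $t(\beta)$.

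We need smooth functions $u_j^0,u_j^1:\mathbb R\to[0,1]$ with disjoint supports contained in $A_{j-1}$, such that $u_j^b=1$ on $A_j^b$ and $|(u_j^b)^{(k)}|\le C_jW_k$ for all $k$. The classical convolution construction [17, Sect. 1.3] provides them. Put $\lambda_k=\min\{\eta,2W_{k-1}/W_k\}$ for $k\ge1$. The sum $\lambda=\sum_k\lambda_k$ tends to zero with $\eta$, so we can take $\lambda<5^{-j}/2$. Convolve the indicator of the $\lambda/2$-neighborhood of $A_j^b$ with all the uniform densities on $[-\lambda_k/2,\lambda_k/2]$. The result equals one on $A_j^b$ and is supported within distance $\lambda$ of it. Its $k$th derivative is bounded by $\prod_{l\le k}2/\lambda_l$, which is at most $C_jW_k$ because $\lambda_l=2W_{l-1}/W_l$ for large $l$.

Choose $c_j>0$ with $c_1\le1/3$, $c_{j+1}\le c_j/3$ and $c_jC_j\le3^{-j}$. Let $\delta=(\delta_1,\delta_2,\dots)$ be a sequence of independent fair bits, and define

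$$
r_j(t,\delta)=u_j^1(t)+2(1-\delta_j)u_j^0(t),\qquad \ell(t,\delta)=-\sum_{j\ge1}c_jr_j(t,\delta).
$$

Then $0\le r_j\le2$ and $-1\le\ell\le0$, and $g((t,y),\delta)=\ell(t,\delta)-y$ belongs to $C\{W\}$. Consider, with lexicographic tie-breaking,

$$
\min_{(t,y)\in[0,1]\times[-2,2]}y\qquad\text{subject to: }\ell(t,\delta^{(i)})\le y,\quad i=1,\dots,m.
$$

Assumption 1 holds by compactness.

*The solution.* Let $m\ge1$ and $\beta_j=\max_i\delta_j^{(i)}$. For $t\in A_j^{\beta_j}$ we have $r_j(t,\delta^{(i)})=2-\beta_j$ for every $i$. Hence all the losses at $t(\beta)$ equal $y^*=-\sum_jc_j(2-\beta_j)$.

Let $t\ne t(\beta)$. Take the first $j$ with $t\notin A_j^{\beta_j}$, and an index $i$ with $\delta_j^{(i)}=\beta_j$. We compare $r_l=r_l(t,\delta^{(i)})$ with $2-\beta_l$. They are equal for $l<j$, and $r_j\le2-\beta_j$. There are two cases.

- If $t\in A_j^{1-\beta_j}$, then $r_j=1-\beta_j$. The sum $\sum_lc_lr_l$ loses $c_j$ at level $j$, and gains at most $\sum_{l>j}c_l<c_j$ at later levels.
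- If $t\notin A_j$, then $r_l=0<2-\beta_l$ for all $l>j$.

In both cases $\ell(t,\delta^{(i)})>y^*$. Thus $(t(\beta),y^*)$ is the unique minimizer.

*Violation and support constraints.* This solution satisfies a new constraint $\delta$ exactly when $\delta_j\le\beta_j$ for all $j$. Almost surely $\beta$ has infinitely many zeros, so $V(x_m^*)=1$. The same holds for $m=0$, where the solution has $y=-2$. Hence each constraint is almost surely violated by the solution obtained from the others. All constraints are therefore of support, and Assumption 2 holds. □

*Remark 1* Instead of fair bits, let $\delta_j$ indicate whether a random point of the plane lies in the $j$th open half-plane with rational coefficients. Then $\delta\le\beta$ exactly when the new point lies in the convex hull of the sampled points. The convex hull problem of [8, Example 1], which is infinite-dimensional, is thus reproduced by a smooth program in two variables.

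## 6 Which problems are non-degenerate

We return to a general separable metric space $X$. Degeneracy can arise even in convex problems when the boundaries of the constraints accumulate at a point. The following condition, of the kind used in [14], excludes this cause.

**Assumption 4** (*Non-accumulation*) For every $x\in\mathcal X$, the probability that $\mathcal X_\delta$ is active at $x$ is zero.

Call a feasible point a *local solution* if it is the best feasible point in one of its neighborhoods.

**Theorem 5** *Under Assumptions 1 and 4, the following are equivalent.*

*(i) Assumption 2 holds.*

*(ii) For every $m$, with probability one, the constraints active at $x_m^*$ alone give the solution $x_m^*$.*

*(iii) For every $N\ge0$, $\mathbb E[V(x_N^*)]=\mathbb E[a_{N+1}^*]/(N+1)$.*

*These conditions are implied by the following one.*

*(iv) For every $m$, with probability one, $x_m^*$ is the only local solution.*

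*All four are equivalent if, in addition, the sets $\mathcal X_\delta$ are closed, the sets $\{x\in\mathcal X:f(x)\le t\}$ are compact, and the following separation condition holds:*

$$
\mathbb P\{x\in\mathcal X_\delta,\ y\notin\mathcal X_\delta\}>0\quad\text{for all distinct }x,y\in\mathcal X\text{ with }f(y)\le f(x).
$$

*Proof* See Sect. 7.1. □

The separation condition ensures that further scenarios can turn a local solution into the global one. Condition (iv) is preserved by homeomorphic changes of variables, so non-degenerate problems that are not convex do exist.

When the number of active constraints is constant, as in (3), Corollary 1 has a converse.

**Corollary 2** *Let Assumptions 1 and 4 hold. Suppose that, for some $q\ge1$, $a_m^*=q$ with probability one for every $m\ge q$. Then (2), with $q$ in place of $d$, holds for all $N\ge q$ and $\epsilon\in(0,1)$ if and only if Assumption 2 holds.*

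*Proof* See Sect. 7.2. □

In convex problems, degeneracy can be removed by randomly perturbing, or "heating", the constraints [7]. It is argued in [8, Sect. 8] that this is not effective without convexity. The last theorem gives an exact form of this statement for affine perturbations.

Let $Z\subset\mathbb R^n$ be nonempty and compact, and let $\ell(\cdot,\theta)$ be a random continuous function on $Z$. With $\delta=(\theta,a,b)$ and lexicographic tie-breaking, consider

$$
\min_{z\in Z,\ L\ge0}L\qquad\text{subject to: }\ell(z,\theta^{(i)})+(a^{(i)})^Tz+b^{(i)}\le L,\quad i=1,\dots,N. \tag{H}
$$

The bound $L\ge0$ ensures that a solution exists when $N=0$.

**Theorem 6** *Let $(a,b)$ be independent of $\theta$ and have an everywhere positive density on $\mathbb R^{n+1}$, for example a Gaussian density of arbitrarily small variance. Then (H) satisfies Assumption 2 if and only if $Z$ is convex and $\ell(\cdot,\theta)$ is convex with probability one.*

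*Proof* See Sect. 7.3. □

**Example 1** (*Portfolio selection*) Consider the worst-case portfolio problem of [8, Sect. 1], with $L\ge0$ and asset losses that have an everywhere positive joint density. Restrict the portfolio to a compact subset $Z$ of the simplex. In affine coordinates on the simplex, this is (H) with $\ell=0$. Assumption 2 therefore holds exactly when $Z$ is convex. Any cardinality limit or minimum lot size that makes $Z$ non-convex also makes the problem degenerate.

Theorem 6 also shows that Assumption 2 is NP-hard to check. Take $Z$ to be a box and $\ell$ a fixed cubic polynomial. Deciding the convexity of such a polynomial on a box is NP-hard [1].

## 7 Proofs of the results in Sect. 6

### 7.1 Proof of Theorem 5

If constraint $i$ is not of support, then $x_m^*=x_{[m]\setminus\{i\}}$. The latter point is independent of $\delta^{(i)}$, so Assumption 4 gives that

$$
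\text{with probability one, every active constraint is of support.} \tag{8}
$$

*(i) implies (iii).* By Theorem 1 and (8), $s_m^*=a_m^*$ almost surely. Now use (4).

*(iii) implies (ii).* By (4) and (8), every support constraint is almost surely active, at every sample size. This then holds simultaneously for all the sub-programs of a sample. A minimal $J$ with $x_J=x_m^*$ is irreducible, so all its constraints are active at $x_m^*$. Now use (6).

*(ii) implies (i).* This follows from (8) and (6).

*(iv) implies (ii).* The inactive constraints contain a neighborhood of $x_m^*$. Hence $x_m^*$ is a local solution of the program that keeps only the active constraints. Apply (iv) to all the sub-programs of the sample.

*(ii) implies (iv), under the additional conditions.* For $n\ge1$, let $E_n\subseteq\Delta^{m+n}$ be the event that $x_{[m+n]}\ne x_{[m]}$ and none of the last $n$ constraints is active at $x_{[m+n]}$. By (ii) and (6), $E_n$ is null. Hence, for almost every value of the first $m$ scenarios, every $E_n$ has conditional probability zero. Fix such a value.

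Suppose that $x\ne x_{[m]}$ is the best feasible point of an open set $Q$. The set

$$
K=\{y\in\mathcal X:f(y)\le f(x)\}\setminus Q
$$

is compact and contains $x_{[m]}$. Let $y\in K$. Since $\mathcal X_\delta$ is closed, $y\notin\mathcal X_\delta$ implies that some $O\in\mathcal Q$ containing $y$ is disjoint from $\mathcal X_\delta$. By the separation condition, Assumption 4 and the countability of $\mathcal Q$, some $O\in\mathcal Q$ containing $y$ satisfies

$$
\mathbb P\{x\in\operatorname{int}\mathcal X_\delta,\ O\cap\mathcal X_\delta=\emptyset\}>0.
$$

Cover $K$ with finitely many such sets $O_1,\dots,O_n$. With positive conditional probability, for each $j$ the constraint $\delta^{(m+j)}$ contains $x$ in its interior and excludes $O_j$. In this case $x$ remains feasible, and every feasible $y\preceq x$ lies in $Q$. Hence $x_{[m+n]}=x$ and $E_n$ occurs, which is a contradiction. □

### 7.2 Proof of Corollary 2

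Under Assumption 2, Theorem 1 gives $s_m^*\le q$ almost surely for every $m$, and Proposition 1 applies.

Conversely, integrating (2) over $\epsilon$ and using (4) gives $\mathbb E[s_m^*]\le q$ for $m\ge q+1$. By (8), $s_m^*\ge q$ almost surely, so $s_m^*=q$. Hence almost surely no irreducible set has more than $q$ elements. For $m\ge q+1$, a minimal $J$ with $x_J=x_m^*$ is irreducible and contains the $q$ support constraints, so it consists of exactly these. The program is thus almost surely non-degenerate for all $m\ge q+1$. By Lemma 2, a failure of Assumption 2 would produce degeneracy at all large sample sizes. □

### 7.3 Proof of Theorem 6

Take $X=Z\times\mathbb R$. Assumption 1 holds by compactness. Assumption 4 holds because $(a,b)$ has a density and is independent of $\theta$.

Suppose that $Z$ and the losses are convex. If $x$ and $y\prec x$ are feasible, all the points of the segment $(x,y]$ are feasible and precede $x$. Hence condition (iv) of Theorem 5 holds, and so does Assumption 2.

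For the converse, suppose that Assumption 2 holds and the convexity condition fails. The space $C(Z)$ is separable, so the support of the law of $\ell(\cdot,\theta)$ has probability one. It therefore contains a function $\ell_0$ whose extension by $+\infty$ outside $Z$ is not convex. By independence and the positivity of the density, the sum of $\ell_0$ and any affine function lies in the support of the law of the perturbed loss.

*A barrier between two points.* Add an affine function to $\ell_0$ to obtain a function $F$ with the following property. There are points $z^-,z^+\in Z$ with $F(z^-)=F(z^+)=0$, and a point $z^0$ strictly between them such that either $z^0\notin Z$ or $F(z^0)>0$. Use orthonormal coordinates $(z_1,\dots,z_n)$ centered at $z^0$, with the first axis pointing to $z^+$. Since $Z$ is closed and $F$ is continuous, there are $\eta,\rho>0$ such that

$$
z\in Z\ \text{ and }\ \max_j|z_j|\le\rho\quad\Longrightarrow\quad F(z)>\eta. \tag{9}
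$$

Let $C=\eta-\min_ZF$, so that $C\ge\eta$, and let $\Lambda=C/\rho$. Define $2n+1$ target functions

$$
h_0=C+F,\qquad h_j^\pm=C+F\pm\Lambda z_j,\quad j=1,\dots,n.
$$

With positive probability, $2n+1$ sampled losses are at uniform distance less than $\eta/2$ from these targets, one for each. We work on this event. Since $h_0\ge\eta$, the bound $L\ge0$ plays no role. Let $J$ index the scenarios associated with $h_0$ and with $h_j^\pm$ for $j\ge2$.

*Adding one constraint.* Add to $J$ the scenario associated with $h_1^+$, and let $(z,L)$ be the solution. At $z^-$ all the targets involved are at most $C$, so $L<C+\eta/2$. At $z$ these targets are therefore less than $C+\eta$. This gives

$$
F(z)<\eta,\qquad |z_j|<\rho\ \text{ for }j\ge2,\qquad z_1<\rho .
$$

By (9), $z_1<-\rho$. Hence $h_1^+(z)<h_0(z)-\eta$. The added loss at $z$ is thus strictly smaller than the sampled loss associated with $h_0$, and so strictly smaller than $L$. The added constraint is not active. By Theorem 1 it is almost surely not of support, so the solution $x_J$ has $z_1<-\rho$.

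Adding instead the scenario associated with $h_1^-$ shows in the same way that $x_J$ has $z_1>\rho$. This is a contradiction. □

## 8 Overview and final comments

Non-degeneracy looks like a condition of general position, and for convex problems it is one. Without convexity it is much stronger. It forces the support constraints to be active. Under Assumption 3, it also forces their number to be at most the dimension. For non-degenerate problems in this class, the values $s_N^*>d$ allowed by the general theory of [8] never occur with positive probability, and the sample size can be chosen in advance as in the convex case. Theorem 4 shows that the general theory is still needed for smooth problems in two variables.

Global optimality is not essential for Theorem 1, or for cases (a) and (b) of Theorem 2. Consider any permutation-invariant rule that returns a local solution and keeps it when constraints that it satisfies are added. Property (6) and Lemmas 1 and 2 hold for such a rule. The arguments of Sects. 5.2 and 5.3 then apply after shrinking the set $Q$.

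The results have two limits. First, they give no upper bound on the violation for degenerate problems, where the bounds of [4,15] remain the appropriate tools. Second, they use that degeneracy has probability exactly zero. We have not determined how far $s_N^*$ can exceed $d$ when this probability is only small.

## Appendix: The sample size $q+2$ in Theorem 3 cannot be lowered

Let $q\ge1$, regard $\mathbb R^q$ as a hyperplane of $\mathbb R^{q+1}$, and fix a point $\bar x$ outside it. Let $\mathcal X=\mathbb R^q\cup\{\bar x\}$, with $f(x)=\|x\|/(1+\|x\|)$ on $\mathbb R^q$ and $f(\bar x)=1$. For a standard Gaussian $\delta=(a,b)\in\mathbb R^{q+1}$, set

$$
\mathcal X_\delta=\{x\in\mathbb R^q: a^Tx=b\}\cup\{\bar x\}.
$$

The solution is the least-norm solution of the sampled equations if they are consistent, and $\bar x$ otherwise. Assumptions 1 and 3(a) hold.

For $m\le q+1$, any $m-1$ of the equations are almost surely consistent, and their least-norm solution almost surely violates the remaining one. All constraints are then of support, and the program is non-degenerate.

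For $m=q+2$, any $q+1$ of the equations are almost surely inconsistent. The solution is $\bar x$ and no constraint is of support, while the program without constraints has solution $0$. The program is degenerate with probability one.

## References

1. Ahmadi, A.A., Hall, G.: On the complexity of detecting convexity over a box. Math. Program. **182**, 429–443 (2020)
2. Alamo, T., Tempo, R., Camacho, E.F.: Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. IEEE Trans. Autom. Control **54**(11), 2545–2559 (2009)
3. Calafiore, G.C.: Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355 (2026)
4. Calafiore, G.C.: Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351 (2026)
5. Calafiore, G.C., Campi, M.C.: Uncertain convex programs: randomized solutions and confidence levels. Math. Program. **102**(1), 25–46 (2005)
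6. Calafiore, G.C., Lyons, D., Fagiano, L.: On mixed-integer random convex programs. In: Proceedings of the 51st IEEE Conference on Decision and Control (2012)
7. Campi, M.C., Garatti, S.: The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optim. **19**(3), 1211–1230 (2008)
8. Campi, M.C., Garatti, S.: Wait-and-judge scenario optimization. Math. Program. **167**, 155–189 (2018)
9. Campi, M.C., Garatti, S., Ramponi, F.A.: A general scenario theory for nonconvex optimization and decision making. IEEE Trans. Autom. Control **63**(12), 4067–4078 (2018)
10. Crouzeix, J.-P.: Contributions à l'étude des fonctions quasiconvexes. Thesis, Université de Clermont-Ferrand II (1977). (A function is convex if all its linear perturbations are quasiconvex; the affine tilt in Sect. 7.3 follows this idea.)
11. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
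12. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**(2), 497–540 (1996)
13. Gallo, A.J., Zoggia, M., Falsone, A., Prandini, M., Garatti, S.: Robustness certificates in data-driven non-convex optimization with additively-uncertain constraints. arXiv:2602.21090 (2026)
14. Garatti, S., Campi, M.C.: Risk and complexity in scenario optimization. Math. Program. **191**, 243–279 (2022)
15. Garatti, S., Campi, M.C.: Non-convex scenario optimization. Math. Program. (2024). doi:10.1007/s10107-024-02074-3
16. Gärtner, B., Welzl, E.: A simple sampling lemma: analysis and applications in geometric optimization. Discrete Comput. Geom. **25**, 569–590 (2001)
17. Hörmander, L.: The Analysis of Linear Partial Differential Operators I, 2nd edn. Springer, Berlin (1990)
18. Houle, M.E., Toussaint, G.T.: Computing the width of a set. IEEE Trans. Pattern Anal. Mach. Intell. **10**(5), 761–765 (1988)
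19. Johnson, H.R., Laskowski, M.C.: Compression schemes, stable definable families, and o-minimal structures. Discrete Comput. Geom. **43**, 914–926 (2010)
20. Matoušek, J.: Bounded VC-dimension implies a fractional Helly theorem. Discrete Comput. Geom. **31**, 251–255 (2004)
21. Rolin, J.-P., Speissegger, P., Wilkie, A.J.: Quasianalytic Denjoy–Carleman classes and o-minimality. J. Am. Math. Soc. **16**(4), 751–777 (2003)
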